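# Frozen Weights Shorten the Capacity Proof for Phase-Kernel Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield Networks with a nonlinear phase kernel store exponentially many random memories, as Zhao and Tang recently proved. Their proof rests on a long perturbation estimate for the Jacobian of the retrieval map. We give a short proof that never forms this Jacobian. Once the softmax weights are frozen, every coordinate is updated by the same function of three real variables, whatever the dimension. Continuity of one partial derivative of that function yields a single inequality, which gives both contraction and invariance. We recover the theorem with the same exponent, balls and margin condition, under weaker assumptions on the kernel. The same inequality also gives a larger exponent and basins whose width does not shrink with the dimension or the load.

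## 1 Introduction

A Modern Hopfield Network (MHN) retrieves a memory by repeatedly averaging the stored patterns with softmax weights [2]. Zhao and Tang [1] add a coordinate-wise nonlinear embedding, called a phase kernel. Their main theoretical result [1, Theorem 3] says that the resulting network stores $e^{\gamma d}$ random memories in dimension $d$, each with its own attracting fixed point.

The nonlinearity creates a specific difficulty. In the linear model, the update is almost constant wherever one memory carries almost all the weight. With a phase kernel, the update depends on the current state even when only one memory is stored. The proof in [1] handles this by differentiating the whole update. It then estimates a softmax covariance matrix, a curvature term, and the mismatch between the curvatures at the old and new states.

Here we treat the weights as an independent argument of the update. At fixed weights the coordinates do not interact, so contraction is a question about one scalar function. At a fixed state the weights enter through a linear map followed by a Lipschitz one. Changing the two arguments one at a time replaces all three estimates.

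The contributions are:

- A **short, self-contained proof** of [1, Theorem 3] at full strength (Theorem 1, Appendix A). Beyond calculus, it uses only Banach's fixed-point theorem and Hoeffding's inequality.
- **Fewer hypotheses.** The upper curvature bound and the third-derivative bound of [1] are dropped. Of the three terms in its margin threshold, one suffices for storage.
- **Larger basins.** The same lemmas replace balls of radius of order $1/(N\sqrt d)$, where $N$ is the number of memories, by cubes of fixed width, over a larger range of $\gamma$ (Theorem 2, Appendix B).

## 2 Related Work

**Exponential Capacity.** Demircigil et al. [3] proved exponential capacity for binary memories. For continuous states, Ramsauer et al. [2] introduced the plan that both [1] and this paper follow: random memories have large margins, and large margins allow Banach's theorem to be applied on a small ball. The radius $1/(2\beta M)$ and the accompanying factor $e$ in our Lemma 3 already occur in their Theorem 5. Villatoro [4] gives a recent local analysis of the linear model through the differential of the update. Lucibello and Mézard [5] use a signal–noise decomposition to compute retrieval thresholds and basin sizes for that model by statistical mechanics.

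**Phase Kernels.** The model and the capacity theorem are due to Zhao and Tang [1], whose proof is the only earlier one we know. We keep their probabilistic step, a Hoeffding bound followed by a union bound, and write it out for completeness. What we replace is the deterministic analysis [1, Lemmas 8–12], which makes up most of their argument.

**Softmax Weights.** Lemma 2 rests on the fact that a small change in the scores changes each softmax weight by a factor close to one. This is the calculation behind the exponential mechanism of McSherry and Talwar [6]. The first bound in that lemma is the usual leakage estimate [1, 2, 4]. Separating the weights from the update they drive is familiar from the two steps of the EM algorithm [7].

## 3 Method

This section recalls the model of [1] and introduces the frozen-weight update. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, and $|\cdot|$ and a dot for the norm and inner product on $\mathbb R^2$.

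### 3.1 Phase Kernel and Memory Patterns

Let $f=(f_1,f_2):\mathbb R\to\mathbb R^2$ be $C^2$. The phase kernel and the local field are

$$
F(\varphi)=\bigl(f(\varphi_1),\dots,f(\varphi_d)\bigr)\in\mathbb R^{2d},
\qquad h(t)=f(t)\cdot f'(t).
$$

We assume that there are constants $\mu>0$ and $0\le\rho_0<1$ with

$$
h'(t)\ge\mu\quad(t\in\mathbb R),
\qquad
|f(a)\cdot f''(a)|\le\rho_0\,h'(a)\quad(|a|\le1).
\tag{1}
$$

Since $h=q'$ for the potential $q=\frac12|f|^2$, both conditions are among those imposed in [1, Appendix A.2], with the same $\mu$ and $\rho_0$. The first makes $h$ a bijection of $\mathbb R$ whose inverse is $C^1$ and $1/\mu$-Lipschitz.

The memories are $\psi_1,\dots,\psi_N\in[-1,1]^d$, with $N\ge2$. Put $x_j=F(\psi_j)$ and $R(\varphi)=J_F(\varphi)^\top$, so that the $k$th coordinate of $R(\varphi)x_j$ is $f'(\varphi_k)\cdot f(\psi_{j,k})$. Fix any $m\ge1$ that bounds $|f(a)|$ and $|f'(t)\cdot f(a)|$ for $|a|\le1$ and $|t|\le2$. Then

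$$
\|R(\varphi)x_j\|\le M:=m\sqrt d
\qquad\text{for }\varphi\in U:=[-2,2]^d.
\tag{2}
$$

### 3.2 Fixed-Point Dynamics with Frozen Weights

For a probability vector $p\in\mathbb R^N$, define the frozen-weight update

$$
\Gamma(\varphi,p)=h^{-1}\Bigl(\sum_j p_j\,R(\varphi)x_j\Bigr),
$$

where $h^{-1}$ acts on each coordinate. The retrieval map of [1] at inverse temperature $\beta>0$ is

$$
\Phi(\varphi)=\Gamma\bigl(\varphi,s(\varphi)\bigr),
\qquad
s_j(\varphi)=\frac{\exp(\beta x_j^\top F(\varphi))}{\sum_l\exp(\beta x_l^\top F(\varphi))}.
$$

Let $\mathbf e_i$ be the probability vector with all its weight on $i$. Since $R(\psi_i)x_i=h(\psi_i)$, we have

$$
\Gamma(\psi_i,\mathbf e_i)=\psi_i.
\tag{3}
$$

### 3.3 Theoretical Guarantees

Fix any constant $L\ge1$ and any $C=C(d)\ge1$ with $C=O(d)$. The retrieval balls and the minimum margin are

$$
S_i=\{\varphi:\|\varphi-\psi_i\|\le r\},
\qquad r=\frac1{\beta NML},
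\qquad
\Delta_{\min}=\min_{i\ne j}x_i^\top(x_i-x_j).
$$

The margin thresholds are

$$
\Delta_*=\frac1\beta\log\frac{6M(N-1)}{\mu(1-\rho_0)\,r},
\qquad
\Delta_{\mathrm{store}}(N)=\max\Bigl\{\Delta_*,\ \frac2{\beta N}+\frac1\beta\log\frac{3C(N-1)}{1-\rho_0}\Bigr\}.
\tag{4}
$$

To obtain exactly the balls and threshold of [1], take its value of $m$, set $L=L_{\max}$, and set $C=C_\varepsilon$. The constant $C_\varepsilon$ has the form $\max\{1,c_1M^2+c_2M\}$ with $c_1,c_2$ fixed, so it is $O(d)$. The threshold in [1] lists a third term, which is the last term of (4) with $2$ in place of $3$. It never attains the maximum.

The appendices prove the following.

- **Correct storage.** For large $d$, the condition $\Delta_{\min}\ge\Delta_*$ makes the balls disjoint and makes $\Phi$ a contraction of each ball into itself (Lemma 3).
- **Exponential capacity.** For uniform random memories, $\Delta_{\min}\ge\Delta_{\mathrm{store}}(N)$ with high probability when $N\le e^{\gamma d}$, for every exponent $\gamma$ allowed in [1] (Theorem 1).
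- **Basins of fixed width.** With high probability, retrieval survives an arbitrary perturbation of every coordinate by up to a fixed $\tau>0$ (Theorem 2).

## 4 Discussion

The main saving concerns where the curvature $h'$ is evaluated. Differentiating $\Phi$ produces $h'$ at the new state, whereas the kernel condition involves $h'$ at the old state. In [1] the two are compared quantitatively, using a third-derivative bound and an estimate of the step length. At the configuration (3) the two states coincide. We therefore compute only there and extend to a neighborhood by continuity. Freezing the weights is what makes this neighborhood independent of $d$ and $N$.

| Step | Proof in [1] | This proof |
|---|---|---|
| Dependence on the state | Expansion of the curvature term, step-length bound, comparison of curvatures | Continuity of one function on $\mathbb R^3$ |
| Dependence on the weights | Softmax Jacobian and a covariance bound | Each $\log s_j$ is Lipschitz |
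| Contraction and invariance | Separate lemmas for displacement, invariance and contraction | Two substitutions in inequality (5) |
| Disjointness | Distance between centers compared with the margin | Two weights cannot both exceed $1/2$ |
| Random margins | Hoeffding and a union bound | Unchanged |

## 5 Conclusion

The exponential capacity of phase-kernel networks follows from three facts. The frozen-weight update contracts each coordinate near a memory, small softmax weights have small Lipschitz constants, and random memories have margins of order $d$.

### 5.1 Limitations

Like [1, Theorem 3], our theorems hold for sufficiently large $d$. Our dimension threshold depends on a modulus of continuity, and we do not reproduce the explicit fixed-dimension constants of [1, Lemma 12]. We do not claim that the exponents are optimal. The energy-descent theorem and the experiments of [1] are separate results and are not treated here.

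# Appendix

## A Convergence and Storage Capacity

This appendix contains the whole proof of the capacity theorem. We bound the frozen-weight update (A.1) and the weights (A.2), combine the two bounds (A.3), and then turn to random memories (A.4). Throughout, set

$$
\rho_1=\rho_0+\tfrac1{12}(1-\rho_0),
\qquad
\rho=\rho_1+\tfrac e3(1-\rho_0).
$$

Since $e<11/4$, we have $\rho_0<\rho_1<\rho<1$.

### A.1 The Frozen-Weight Inequality

**Lemma 1 (Frozen-weight inequality).** *There is $\eta\in(0,\frac12)$, independent of $d$, $N$ and the memories, with the following property. If $\varphi,\tilde\varphi\in\psi_i+[-\eta,\eta]^d$, and $p,\tilde p$ are probability vectors with $1-p_i\le\eta$, then*

$$
\|\Gamma(\varphi,p)-\Gamma(\tilde\varphi,\tilde p)\|
\le\rho_1\|\varphi-\tilde\varphi\|+\frac{2M}{\mu}\sum_{j\ne i}|p_j-\tilde p_j|.
\tag{5}
$$

*The same holds with $\|\cdot\|_\infty$ on both sides.*

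*Proof.* **Changing the state.** The $k$th coordinate of $\Gamma(\varphi,p)$ is $g(\varphi_k,y_k)$, where

$$
g(t,y)=h^{-1}\bigl(f'(t)\cdot y\bigr),
\qquad
y_k=\sum_jp_jf(\psi_{j,k})\in\mathbb R^2.
$$

The function $g$ is $C^1$ on $\mathbb R^3$ and depends only on $f$. On the compact curve $\{(a,f(a)):|a|\le1\}$ we have $g(a,f(a))=a$, so (1) gives

$$
|\partial_tg(a,f(a))|=\frac{|f''(a)\cdot f(a)|}{h'(a)}\le\rho_0<\rho_1.
$$

By continuity and compactness, we can choose $\eta\in(0,\frac12)$ so that $|\partial_tg|\le\rho_1$ within distance $(1+2m)\eta$ of the curve.

For $a=\psi_{i,k}$ we have $|y_k-f(a)|\le2m(1-p_i)\le2m\eta$. Hence $g(\cdot,y_k)$ is $\rho_1$-Lipschitz on $[a-\eta,a+\eta]$. This holds for every $k$, so in either norm

$$
\|\Gamma(\varphi,p)-\Gamma(\tilde\varphi,p)\|\le\rho_1\|\varphi-\tilde\varphi\|.
$$

**Changing the weights.** Both weight vectors sum to one. The arguments of $h^{-1}$ in $\Gamma(\tilde\varphi,p)$ and $\Gamma(\tilde\varphi,\tilde p)$ therefore differ by

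$$
\sum_{j\ne i}(p_j-\tilde p_j)\,R(\tilde\varphi)(x_j-x_i).
$$

By (2), this vector has size at most $2M\sum_{j\ne i}|p_j-\tilde p_j|$ in either norm. Since $h^{-1}$ is $1/\mu$-Lipschitz, the triangle inequality gives (5). ∎

### A.2 Weights Near a Stored Pattern

**Lemma 2 (Small weights vary slowly).** *Let $\varphi,\tilde\varphi\in U$ lie within Euclidean distance $\ell$ of $\psi_i$, and put $\varepsilon=(N-1)\exp(2\beta M\ell-\beta\Delta_{\min})$. Then*

$$
\sum_{j\ne i}s_j(\varphi)\le\varepsilon,
\qquad
\sum_{j\ne i}|s_j(\varphi)-s_j(\tilde\varphi)|\le2\beta M\varepsilon\,\|\varphi-\tilde\varphi\|.
$$

*Proof.* Each score $x_j^\top F(\varphi)$ has gradient $R(\varphi)x_j$, so it is $M$-Lipschitz on $U$. The logarithms of the numerator and denominator of $s_j$ are thus $\beta M$-Lipschitz, and $\log s_j$ is $2\beta M$-Lipschitz on $U$.

For $j\ne i$ we have $s_j(\psi_i)\le s_j(\psi_i)/s_i(\psi_i)\le e^{-\beta\Delta_{\min}}$. Hence $s_j\le\varepsilon/(N-1)$ at both $\varphi$ and $\tilde\varphi$, which gives the first bound. The second follows from $|a-b|\le\max(a,b)\,|\log a-\log b|$ for $a,b>0$. ∎

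### A.3 Correct Storage

**Lemma 3 (Contraction on disjoint balls).** *There is $d_0$, independent of $N$ and the memories, such that the following holds whenever $d\ge d_0$ and $\Delta_{\min}\ge\Delta_*$. The balls $S_i$ are pairwise disjoint, and $\Phi$ is a $\rho$-contraction of each $S_i$ into its interior.*

*Proof.* Let $\varepsilon$ be as in Lemma 2 with $\ell=r$. Since $NL\ge2$, we have $2\beta Mr\le1$. Thus $\varepsilon\le(N-1)e^{1-\beta\Delta_*}$, which by (4) says

$$
\frac{2M}\mu\,\varepsilon\le\frac e3(1-\rho_0)\,r=(\rho-\rho_1)\,r.
\tag{6}
$$

In particular $r\le1/(2\beta M)$ and $\varepsilon\le\mu/(4\beta M^2)$. As $M=m\sqrt d$, we can choose $d_0$ so that both bounds are at most $\eta$ for $d\ge d_0$. Then $S_i\subset\psi_i+[-\eta,\eta]^d\subset U$, and Lemma 2 gives $1-s_i\le\eta$ on $S_i$. So (5) applies to any $\varphi,\tilde\varphi\in S_i$ with $p=s(\varphi)$.

**Contraction.** Take $\tilde p=s(\tilde\varphi)$. By Lemma 2 and (6),

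$$
\|\Phi(\varphi)-\Phi(\tilde\varphi)\|
\le\bigl(\rho_1+2\beta Mr\,(\rho-\rho_1)\bigr)\|\varphi-\tilde\varphi\|
\le\rho\,\|\varphi-\tilde\varphi\|.
$$

**Invariance.** Take $(\tilde\varphi,\tilde p)=(\psi_i,\mathbf e_i)$. By (3), Lemma 2 and (6),

$$
\|\Phi(\varphi)-\psi_i\|\le\rho_1r+\frac{2M}\mu\,\varepsilon\le\rho r<r.
$$

**Disjointness.** On $S_i$ we have $s_i\ge1-\eta>\frac12$. At any point, at most one weight exceeds $\frac12$. ∎

### A.4 Exponential Storage Capacity

Now let all the coordinates $\psi_{i,k}$ be independent and uniform on $[-1,1]$. With $u$ uniform on $[-1,1]$, the two constants of [1] are

$$
v=\mathbb E|f(u)|^2-|\mathbb Ef(u)|^2,
\qquad
B=\max_{a,b\in[-1,1]}\bigl|f(a)\cdot(f(a)-f(b))\bigr|.
$$

On $[-1,1]$, condition (1) gives $|f'|^2=h'-f\cdot f''\ge(1-\rho_0)\mu>0$. So $f$ is not constant there, and $v,B>0$.

**Theorem 1 (Exponential storage capacity; [1, Theorem 3]).** *Assume (1). Fix $\beta>0$, $\delta\in(0,1)$ and*

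$$
0<\gamma<\min\Bigl\{\frac{v^2}{16B^2},\ \frac{\beta v}4\Bigr\}.
$$

*If $d$ is large enough, then for each integer $N$ with $2\le N\le e^{\gamma d}$,*

$$
\mathbb P\bigl(\Delta_{\min}\ge\Delta_{\mathrm{store}}(N)\bigr)\ge1-\delta.
$$

*On this event the balls $S_i$ are pairwise disjoint, and each contains exactly one fixed point $\varphi_i^\star$ of $\Phi$. This point is interior to $S_i$. Every trajectory that starts in $S_i$ stays there and converges to $\varphi_i^\star$ at geometric rate $\rho$.*

*Proof.* **Margins.** We use Hoeffding's inequality [8, Theorem 2] in the following form. If $Y_1,\dots,Y_d\in[-B,B]$ are independent with mean $v$, and $\alpha<v$, then

$$
\mathbb P\Bigl(\sum_kY_k\le\alpha d\Bigr)\le\exp\Bigl(-\frac{(v-\alpha)^2d}{2B^2}\Bigr).
$$

For $i\ne j$, the gap $x_i^\top(x_i-x_j)$ is such a sum, with $Y_k=f(\psi_{i,k})\cdot(f(\psi_{i,k})-f(\psi_{j,k}))$. There are at most $e^{2\gamma d}$ ordered pairs, so

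$$
\mathbb P(\Delta_{\min}\le\alpha d)\le\exp\Bigl(2\gamma d-\frac{(v-\alpha)^2d}{2B^2}\Bigr).
\tag{7}
$$

For $\alpha=v/2$ the right side tends to zero, because $\gamma<v^2/(16B^2)$.

**Threshold.** Since $M^2$ and $C$ are $O(d)$, definition (4) gives, uniformly in $N$,

$$
\beta\Delta_{\mathrm{store}}(N)\le2\log N+\log d+O(1)\le2\gamma d+o(d).
$$

For large $d$ this is below $\beta vd/2$, because $\gamma<\beta v/4$. This proves the probability bound.

**Storage.** Since $\Delta_{\mathrm{store}}(N)\ge\Delta_*$, Lemma 3 applies on the stated event. Banach's fixed-point theorem on the closed ball $S_i$ gives the remaining claims. ∎

Because $F$ is continuous, the feature-space images of these trajectories converge to $F(\varphi_i^\star)$.

## B Larger Basins and Kernel Instantiation

Nothing in this appendix is needed for Theorem 1. We first apply Lemmas 1 and 2 to cubes, and then check (1) for the main kernel of [1].

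### B.1 Basins of Fixed Width

**Theorem 2 (Basins of fixed width).** *Assume (1) and take random memories as in A.4. Fix $\beta>0$, $\delta\in(0,1)$ and $\gamma>0$ with*

$$
\frac\gamma\beta+2B\sqrt\gamma<v.
\tag{8}
$$

*There are constants $\tau,c>0$ such that, for all large $d$ and each $2\le N\le e^{\gamma d}$, the following holds with probability at least $1-\delta$. The cubes $K_i=\psi_i+[-\tau,\tau]^d$ are pairwise disjoint, and $\Phi$ is a $\rho$-contraction of each $K_i$ into its interior in the norm $\|\cdot\|_\infty$. Its fixed point in $K_i$ satisfies*

$$
\|\varphi_i^\star-\psi_i\|\le\frac{2Me^{-cd}}{\mu(1-\rho_1)}.
$$

The exponents of Theorem 1 make the left side of (8) smaller than $3v/4$, so (8) allows a strictly larger range.

*Proof.* **Parameters.** Choose $\alpha$ with $\gamma/\beta<\alpha<v-2B\sqrt\gamma$. By (7), for large $d$ we have $\Delta_{\min}>\alpha d$ with probability at least $1-\delta$. Work on this event. Choose $\tau\in(0,\eta]$ so small that

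$$
c:=\beta\alpha-\gamma-2\beta m\tau>0.
$$

Lemma 2 applies on $K_i$ with $\ell=\tau\sqrt d$, and then $\varepsilon\le e^{-cd}$. For large $d$ it follows that $1-s_i\le\eta<\frac12$ on $K_i$. So the cubes are disjoint and (5) applies.

**Contraction and invariance.** The two substitutions from the proof of Lemma 3 give, for $\varphi,\tilde\varphi\in K_i$,

$$
\|\Phi(\varphi)-\Phi(\tilde\varphi)\|_\infty
\le\Bigl(\rho_1+\frac{4\beta M^2\sqrt d}{\mu}\,e^{-cd}\Bigr)\|\varphi-\tilde\varphi\|_\infty
$$

and, in either norm,

$$
\|\Phi(\varphi)-\psi_i\|\le\rho_1\|\varphi-\psi_i\|+\frac{2M}\mu\,e^{-cd}.
\tag{9}
$$

Both terms containing $e^{-cd}$ tend to zero. For large $d$, the Lipschitz constant is therefore at most $\rho$, and $\|\Phi(\varphi)-\psi_i\|_\infty\le\rho\tau$. Banach's theorem gives the fixed point. Putting $\varphi=\varphi_i^\star$ in (9) bounds its distance from $\psi_i$. ∎

### B.2 The S-Hop Kernel

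The Sigmoidal Phase Hopfield Network (S-Hop) of [1] uses

$$
f(t)=\Bigl(\sqrt{t^2+\tanh t+1},\ \sqrt{t^2+1}\Bigr).
$$

As noted in [1], the first radicand is at least $1$ for $t\ge0$, and at least $t^2+t+1\ge\frac34$ for $t\le0$. So $f$ is smooth. With $w=\tanh t$ we have $h'=2-w(1-w^2)\ge\frac32$, because $|w|(1-w^2)\le|w|\sqrt{1-w^2}\le\frac12$.

Since $f\cdot f''=h'-|f'|^2$, compactness reduces the second condition in (1) to showing $0<|f'|^2<2h'$ on $[-1,1]$. Here

$$
|f'(t)|^2=\frac{\bigl(t+\frac12\operatorname{sech}^2t\bigr)^2}{t^2+\tanh t+1}+\frac{t^2}{t^2+1}.
$$

The second term vanishes only at $t=0$, where the first equals $\frac14$. The first term is at most $\frac94$ on $[0,1]$ and at most $\frac43$ on $[-1,0]$, while the second is at most $\frac12$. Thus $0<|f'|^2\le\frac{11}4<2h'$ on $[-1,1]$, and both theorems apply to S-Hop.
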